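# Exact Limits of Robust Estimation for Discretely Observed Independent Increment Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A process with stationary independent increments is recorded at $n$ equally spaced times, and an adversary who sees the record replaces a fraction $\varepsilon$ of it. For increments with a bounded density and a third moment, we show that the mean and the variance can be estimated consistently for every $\varepsilon<1/2$, and that nothing else can. The minimax error for the logarithm of the standard deviation is asymptotic to
$$\frac{1}{2\kappa\log n}\,\log\frac1{1-2\varepsilon},$$
where $\kappa$ is a universal constant defined by optimal transport between Brownian bridges. For drifted Brownian motion we also let $\varepsilon$ vary with $n$, and prove that consistency is possible exactly when $1-2\varepsilon=n^{-o(1)}$. In that model one estimator attains the exact error without knowing $\varepsilon$ and is fully efficient on clean data. Consistency extends to the diffusion coefficient of a Markov diffusion.

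***Keywords –*** Robust Estimation; Independent Increment Process; Drifted Brownian Motion; Replacement Outliers; Minimax Error; Optimal Transport.

## 1 Introduction

Hore and Ghosh (2022) introduced the minimum density power divergence estimator (MDPDE) for discretely observed independent increment processes (IIPs) and Markov processes. They established its asymptotic normality, and supported its robustness by influence functions and simulations. Behind their work lies the question of how well *any* method can do when a substantial part of the record is wrong. We answer this question for IIPs with identically distributed increments.

Let $X_0=0$, and let $X=(X_1,\dots,X_n)$ be the process at equally spaced times. Its increments are IID with law $F$, mean $\mu$ and variance $\sigma^2$. For two vectors of equal length, $\rho(x,y)$ denotes the proportion of coordinates at which they differ. Distances to sets and between sets are defined by minimizing $\rho$.

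**Definition 1.1 (Contamination).** A random vector $Y$ is an *$\varepsilon$-contamination* of $X$ if $\rho(X,Y)\le\varepsilon$ almost surely. The positions and values of the replacements may depend on all of $X$ and on additional randomness.

**Definition 1.2 (Minimax Error).** Fix $p\in(0,1/2)$. For a class $\mathcal M$ of increment laws, $R_n(\varepsilon;\mathcal M)$ is the infimum of those $r$ for which some estimator, possibly randomized, satisfies
$$P(|\hat\theta(Y)-\log\sigma|>r)\le p$$
for every $F\in\mathcal M$ and every $\varepsilon$-contamination $Y$. We write $R_n(\varepsilon)$ when $\mathcal M$ consists of all nondegenerate normal laws, which is the drifted Brownian motion model.

### 1.1 Motivation: Persistent Bias of the MDPDE

Take standard normal increments with known mean, and send every $m$-th observation to infinity, where $m\ge3$. The MDPDE objective function with tuning parameter $\alpha>0$ converges to
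$$(2\pi\sigma^2)^{-\alpha/2}\Big[\frac1{\sqrt{1+\alpha}}-\Big(1+\frac1\alpha\Big)\frac{1-2/m}{\sqrt{1+\alpha/\sigma^2}}\Big].$$
Its derivative at $\sigma=1$ is $-2\alpha(2\pi)^{-\alpha/2}/(m\sqrt{1+\alpha})\neq0$, so the estimator is inconsistent.

If the increments themselves are contaminated, as in the experiments of Hore and Ghosh, a bias of order $\varepsilon$ is unavoidable. Errors in the recorded values behave differently, because the record returns to the true path after each run of errors. A run of length $g$ that is too mild to be recognized mainly distorts the path at time scales comparable to $g$. The variance can be read at about $\log n$ scales, and the adversary must divide one budget among them.

### 1.2 Literature Survey

The MDPDE is due to Basu et al. (1998), and Ghosh and Basu (2013) extended it to non-homogeneous observations. Divergence estimators for diffusions appear in Lee and Song (2013) and Nakagawa and Shimizu (2026). Eguchi and Masuda (2025) prove $\sqrt n$ asymptotics for density power volatility estimators under contamination, but their assumptions allow only finitely many spikes and jumps. Replacement outliers in time series were formalized by Martin and Yohai (1986).

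For IID data, an error of order $\varepsilon$ is the classical limit (Huber, 1964; Donoho and Liu, 1988; Chen, Gao and Ren, 2018). The closest published exception that we know is due to Diakonikolas et al. (2026). In regression with clean Gaussian covariates, they use the largest covariates to reduce the contamination error to $\varepsilon/\sqrt{\log(e+n\varepsilon^2)}$ in dimension one. Our problem has no clean side information.

Combining time scales is familiar under independent microstructure noise (Zhang, Mykland and Aït-Sahalia, 2005). Chen et al. (2021) filter a path corrupted at random times, and note that adversarial times prevent accurate filtering. Balka and Peres (2014) study the regularity of Brownian motion on sets of times chosen after seeing the path.

Several of our tools are borrowed. Transport with Hamming cost goes back to Ornstein (1973). Recursive conditional coupling is the scheme of Komlós, Major and Tusnády (1975). Projection onto well-behaved samples is used by Steinhardt, Charikar and Valiant (2018). Intersecting intervals to adapt to $\varepsilon$ is Lepski's device; see Jain, Orlitsky and Ravindrakumar (2022). The counting argument in Appendix B.5 resembles dimension bounds for mean porous sets (Koskela and Rohde, 1997).

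### 1.3 Our Contributions

Theorem 3.1 gives the exact asymptotic minimax error for drifted Brownian motion. It covers every contamination level from $\varepsilon\gg n^{-1/2}$ up to the point where consistency is lost, and it locates that point. The probabilistic core is a sharp bound on how often two Gaussian walks with different variances can coincide, under any coupling.

Theorem 3.6 shows that the same constant governs non-Gaussian increments, whether or not their shape is known. It also determines which parameters of an IIP survive contamination. Theorem 3.7 gives consistency for diffusions.

## 2 A Minimum Distance Estimator for Corrupted Paths

Throughout, $S$ is a random walk with $S_0=0$ and standard normal steps. The letters $c,C$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one, uniformly over the model and the contamination.

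### 2.1 A Transport Constant

For $b\ge2$ and $u=(u_0,\dots,u_b)$, let $\pi u$ be $u$ minus the affine sequence through its two end points. Let $\mathcal B_b$ be the range of $\pi$, and let $\beta=\pi(S_0,\dots,S_b)$ be the discrete Brownian bridge.

Two sequences *agree on step $k$* if they agree at both $k-1$ and $k$. We use two metrics on $\mathcal B_b$:

- $\rho^*(u,v)$ is the proportion of the $b$ steps on which $u$ and $v$ do not agree;
- $\bar\rho(u,v)$ is the minimum of $\rho(u,v+a)$ over affine sequences $a$.

Let $T_b(\delta)$ be the least value of $E\rho^*(U,V)$ over couplings with $U\sim\beta$ and $V\sim e^\delta\beta$. Define $\bar T_b(\delta)$ in the same way from $\bar\rho$. Since $\bar\rho\le\rho^*$, we have $\bar T_b\le T_b$. Put
$$c_b=\lim_{\delta\downarrow0}\frac{T_b(\delta)}\delta,\qquad \kappa=\inf_{b\ge2}\frac{c_b}{\log b},\qquad \Delta_n(\varepsilon)=\frac{\log\{1/(1-2\varepsilon)\}}{2\kappa\log(n\varepsilon^2)},\tag{2.1}$$
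with $\Delta_n(0)=0$. We prove below that the limit exists and that $\kappa>0$.

**An Example (Two Steps).** $T_2(\delta)$ is the total variation (TV) distance between $N(0,1)$ and $N(0,e^{2\delta})$. Hence $c_2=\frac12E|S_1^2-1|=\sqrt{2/(\pi e)}$, and $\kappa\le c_2/\log2<0.7$. $\square$

### 2.2 The Estimator

Appendix B constructs a closed set $G_n\subset\mathbb R^n$ of typical paths of $S$, invariant under adding affine sequences. Thus $e^\theta G_n$ consists of typical paths with $\log\sigma=\theta$ and any drift.

Fix $\bar\varepsilon_n\in[1/4,1/2)$ with $1-2\bar\varepsilon_n=n^{-o(1)}$, and put $E_n=[n^{-1/3},\bar\varepsilon_n]$. Let $\gamma_n\ge1$ be the smallest number such that, for all $\varepsilon\in E_n$ and $\varepsilon'\in E_n\cup\{0\}$,
$$\rho(e^\theta G_n,e^{\theta'}G_n)\le\varepsilon+\varepsilon'\quad\Longrightarrow\quad|\theta-\theta'|\le\gamma_n\{\Delta_n(\varepsilon)+\Delta_n(\varepsilon')\}.\tag{2.2}$$
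We will show that $\gamma_n\to1$. Define
$$I(Y)=\bigcap\big\{[\theta-\gamma_n\Delta_n(\varepsilon),\ \theta+\gamma_n\Delta_n(\varepsilon)]:\ \theta\in\mathbb R,\ \varepsilon\in E_n,\ \rho(Y,e^\theta G_n)\le\varepsilon\big\},$$
where an empty family gives $\mathbb R$. By (2.2) any two of these intervals meet, so $I(Y)$ is nonempty.

The estimator $\hat\theta_n$ is the point of the closed $n^{-2/5}$-neighbourhood of $I(Y)$ that is nearest to the maximum likelihood estimator (MLE) of $\log\sigma$.

## 3 Asymptotic Results

### 3.1 Main Theorem

Call a sequence $\varepsilon_n\in(0,1/2)$ *admissible* if $n\varepsilon_n^2\to\infty$ and $1-2\varepsilon_n=n^{-o(1)}$. Every constant sequence is admissible.

**Theorem 3.1 (Main Result).** *The constant $\kappa$ is positive. For drifted Brownian motion with unknown $\mu\in\mathbb R$ and $\sigma>0$, the following hold.*

1. *For every admissible sequence, $R_n(\varepsilon_n)/\Delta_n(\varepsilon_n)\to1$.*
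2. *For any $\varepsilon_n\in(0,1/2)$, $R_n(\varepsilon_n)\to0$ if and only if $1-2\varepsilon_n=n^{-o(1)}$.*
3. *Uniformly over $\varepsilon\in E_n$ and all $\varepsilon$-contaminations, $|\hat\theta_n-\log\sigma|\le(1+o(1))\Delta_n(\varepsilon)$ with high probability. On clean data, $\hat\theta_n$ equals the MLE with high probability.*

Thus full efficiency costs nothing in worst-case error, even in the leading constant. By Brownian scaling, the theorem applies equally to high-frequency sampling on a fixed interval.

### 3.2 Proof of Theorem 3.1

We need four lemmas, all proved in Appendix B.

**Lemma 3.2.**

(a) *$T_b$ and $\bar T_b$ are nondecreasing and subadditive. Each equals the supremum of $E\Phi(e^\delta\beta)-E\Phi(\beta)$ over continuous $\Phi:\mathcal B_b\to[-\frac12,\frac12]$ that are 1-Lipschitz for the corresponding metric.*

(b) *If $|\Phi|\le\frac12$, then $\phi(t)=E\Phi(e^t\beta)$ satisfies $|\phi''|\le2b$. The limit $c_b$ exists, and $c_b\delta-b\delta^2\le T_b(\delta)\le c_b\delta$.*

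(c) *$T_b(\delta)\ge T_2(\delta)\ge c\delta$ for $0<\delta\le\frac12$.*

**Lemma 3.3 (Logarithmic Growth).** *We have $\kappa>0$. As $N\to\infty$, $\bar T_N(\delta)\ge(\kappa-o(1))\,\delta\log N$, uniformly in $0<\delta\le(\log N)^{-2}$.*

**Lemma 3.4 (Separation).** *We have $P(S\in G_n)\to1$. If $\delta_n\to0$ and $\delta_n\ge n^{-2/5}$, then uniformly over $|\theta-\theta'|\ge\delta_n$,*
$$1-\rho(e^\theta G_n,e^{\theta'}G_n)\le\exp\{-(\kappa-o(1))\,\delta_n\log(n\delta_n^2)\}.$$

**Lemma 3.5 (Coupling).** *Let $\varepsilon=\varepsilon_n$ be admissible, fix $\eta\in(0,1)$, and put $\delta=2(1-\eta)\Delta_n(\varepsilon)$. The laws of $S$ and $e^\delta S$ have a coupling under which, with high probability, the paths agree on at least $(1-2\varepsilon)(1+\eta^2\varepsilon/2)n$ of the first $n$ steps.*

**Proof of Part 3 (Adaptation and Efficiency).** We first show that $\gamma_n\to1$. Take any sequences $\varepsilon\ge\varepsilon'$ as in (2.2), fix $\eta>0$, and put $\delta=(1+\eta)\{\Delta_n(\varepsilon)+\Delta_n(\varepsilon')\}$. Then $\delta\to0$ and $\delta\ge\varepsilon/\log n$, so $\log(n\delta^2)\ge(1-o(1))\log(n\varepsilon^2)$. If $|\theta-\theta'|\ge\delta$, Lemma 3.4 gives, for large $n$,
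$$1-\rho(e^\theta G_n,e^{\theta'}G_n)<\sqrt{(1-2\varepsilon)(1-2\varepsilon')}\le1-\varepsilon-\varepsilon'.$$
Hence $\gamma_n\le1+\eta$ eventually.

With high probability $X\in\sigma G_n$. On this event the interval $\log\sigma\pm\gamma_n\Delta_n(\varepsilon)$ contains $I(Y)$. The error bound follows, because $n^{-2/5}=o(\Delta_n(\varepsilon))$ on $E_n$.

If also $Y=X$, then (2.2) with $\varepsilon'=0$ shows that $\log\sigma\in I(Y)$. The MLE has error $O_P(n^{-1/2})$, so it equals $\hat\theta_n$ with high probability.

**Proof of Part 1 (Upper Bound).** By Part 3, only the case $\varepsilon=\varepsilon_n<n^{-1/3}$ remains. Put
$$\omega=n\varepsilon^2,\qquad b=\lfloor\omega/\log\omega\rfloor,\qquad m=\lfloor n/(b+1)\rfloor.$$
Then $b\to\infty$, $b\varepsilon\to0$ and $m\varepsilon^2\to\infty$.

On clean data, the variables $(Y_{3j}-2Y_{3j-1}+Y_{3j-2})/\sqrt2$ are IID $N(0,\sigma^2)$, and contamination changes at most $\varepsilon n$ of them. Take the logarithm of their normalized median absolute value and round it to $\varepsilon\mathbb Z$. The result $\tilde\theta$ satisfies $|\tilde\theta-\log\sigma|\le C\varepsilon$ with high probability.

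By Lemmas 3.2 and 3.3 there is $\Phi$, 1-Lipschitz for $\bar\rho$, with $\phi(\varepsilon)-\phi(0)\ge(\kappa-o(1))\varepsilon\log b$. Since $|\phi''|\le2b$,
$$\phi'(0)\ge(\kappa-o(1))\log\omega,\qquad\phi(t)=\phi(0)+t\phi'(0)+o(\varepsilon)\quad\text{for }|t|\le C\varepsilon.$$
Cut $Y$ into $m$ disjoint blocks $Y^{(j)}$ of $b+1$ consecutive observations, and set
$$\hat\theta=\tilde\theta+\frac1{\phi'(0)}\Big\{\frac1m\sum_{j=1}^m\Phi(e^{-\tilde\theta}\pi Y^{(j)})-\phi(0)\Big\}.$$
Replacing $Y$ by $X$ inside the sum changes the average by at most $(1+o(1))\varepsilon$. Only boundedly many grid points lie within $C\varepsilon$ of $\log\sigma$. Chebyshev's inequality at each of them shows that the clean average is $\phi(\log\sigma-\tilde\theta)+o_P(\varepsilon)$. Therefore
$$|\hat\theta-\log\sigma|\le(1+o_P(1))\frac{\varepsilon}{\kappa\log\omega}=(1+o_P(1))\Delta_n(\varepsilon).$$

**Proof of Part 1 (Lower Bound).** Consider two paths whose values of $\log\sigma$ differ by $\delta$. Suppose they can be coupled to differ in at most $2\lfloor\varepsilon n\rfloor$ places on an event of probability greater than $2p$. On that event, change half of the differing coordinates in each path so that both become the same vector. No estimate is at distance less than $\delta/2$ from both parameter values. One of the two error probabilities therefore exceeds $p$, and the minimax error is at least $\delta/2$.

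Lemma 3.5 supplies such a coupling, since $(1-2\varepsilon)\varepsilon n\to\infty$. Thus $R_n(\varepsilon)\ge(1-\eta)\Delta_n(\varepsilon)$ eventually, for every $\eta>0$.

**Proof of Part 2 (Threshold).** Sufficiency follows from Part 1 and the monotonicity of $R_n$ in $\varepsilon$. Conversely, suppose $R_n(\varepsilon_n)\to0$. Put $a_n=\sqrt{R_n(\varepsilon_n)}+1/\log n$, and define $\varepsilon_n'$ by $1-2\varepsilon_n'=n^{-a_n}$. Part 1 gives $R_n(\varepsilon_n')\sim a_n/(2\kappa)$, which eventually exceeds $R_n(\varepsilon_n)$. Hence $\varepsilon_n<\varepsilon_n'$, and $1-2\varepsilon_n>n^{-a_n}$. $\square$

### 3.3 Extension I: General Increment Distributions

Let $\mathcal F_M$ be the class of laws of variables $\xi$ with $\sigma\ge1/M$ and $E|\xi-\mu|^3\le M$. Let $\mathcal D_M\subset\mathcal F_M$ consist of those with a density bounded by $M$.

A real functional $\varphi$ on a class $\mathcal M$ is *$\varepsilon$-estimable* if some estimator converges in probability to $\varphi(F)$ for every $F\in\mathcal M$ and every sequence of $\varepsilon$-contaminations.

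**Theorem 3.6 (Estimable Parameters of an IIP).** *Fix $0<\varepsilon<1/2$.*

1. *The mean has an estimator with error $O_P(n^{-1/2})$, uniformly over $\mathcal F_M$ and all $\varepsilon$-contaminations.*
2. *Suppose $\mathcal M\subset\mathcal F_M$ contains the laws of $\mu+e^t(\xi-\mu)$ for all small $t\ge0$, for some $\xi$ with mean $\mu$ and a bounded density. Then*
$$\lim_{n\to\infty}R_n(\varepsilon;\mathcal M)\log n=\frac1{2\kappa}\log\frac1{1-2\varepsilon}.$$
3. *If $\varphi$ is $\varepsilon$-estimable on $\mathcal M\subset\mathcal D_M$, it is constant on every TV-connected subset of $\mathcal M$ on which $\mu$ and $\sigma$ are constant.*

*In particular, on $\mathcal D_M$ every $\varepsilon$-estimable functional is a function of $(\mu,\sigma)$, and every continuous function of $(\mu,\sigma)$ is $\varepsilon$-estimable.*

For example, the intensity of a homogeneous Poisson process keeps the rate $n^{-1/2}$. For a Brownian motion plus compound Poisson normal jumps, the total variance is estimable. Its division between the two components is not estimable for any $\varepsilon>0$.

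### 3.4 Extension II: Markov Diffusions

Let $\mathcal S$ be a class of $M$-Lipschitz functions from $\mathbb R$ to $[1/M,M]$, closed under pointwise limits. Suppose that $X_i=X(i/n)$, where
$$dX(t)=a(t)\,dt+\sigma(X(t))\,dW(t),\qquad0\le t\le1.$$
Here $\sigma\in\mathcal S$, and $a$ is an unknown adapted drift with $|a|\le M$.

**Theorem 3.7 (Diffusion Coefficient).** *There is a randomized estimator $\hat\sigma\in\mathcal S$ with the following property. For every $\varepsilon<1/2$ and $\eta\in(0,1)$ there is $C$ such that, under every $\varepsilon$-contamination and with high probability,*
$$\mathrm{Leb}\{t\in[0,1]:|\hat\sigma(X(t))-\sigma(X(t))|>C/\log n\}\le2\varepsilon+\eta.$$

**Corollary 3.8.** *Suppose that $\mathcal S=\{\vartheta^\top g:\vartheta\in\Theta\}$, where $\Theta$ is compact and the coordinates of $g$ are real analytic and linearly independent. Then $\hat\vartheta-\vartheta=O_P(1/\log n)$ for every $\varepsilon<1/2$.*

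## 4 Conclusion

When recorded values are corrupted, the parameters of an IIP with a regular increment law fall into three groups. The mean keeps its usual rate. The variance remains estimable, with a universal error curve. Any remaining parameter is lost.

These results describe statistical limits. The estimators are not computationally practical, and $\kappa$ is characterized by (2.1) but not evaluated. Natural next problems are to compute $\kappa$, to attain the bound by a fast algorithm, and to find the exact constant for state-dependent diffusion coefficients.

## Appendix A. Proofs of Additional Theorems and Corollaries

Constants in this appendix may depend on the model class.

### A.1 Proof of Theorem 3.6

**Lemma A.1.** *Consider two walks started at zero, with step laws $F$ and $F'$.*

(a) *Any coupling of their values at the multiples of $r$ extends to a coupling of the walks with the following property. For each $i$, the probability that they agree at $(i-1)r$ and $ir$, but not everywhere between, is at most $2r\,\mathrm{TV}(F,F')$.*

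(b) *The walks can be coupled so that each of the first $n$ steps has disagreement probability at most $4\sum_{j\ge0}\mathrm{TV}(F^{*2^j},F'^{*2^j})$.*

*Proof.* Let $P=F^{\otimes r}$ and $P'=F'^{\otimes r}$, and let $P_w,P_w'$ be their conditional laws given the sum $w$. Fill in the pieces between multiples of $r$ independently. When the two sums have the same value $w$, use a maximal coupling of $P_w$ and $P_w'$. The failure probability is at most
$$\int\mathrm{TV}(P_w,P_w')\,F^{*r}(dw)\le2\,\mathrm{TV}(P,P')\le2r\,\mathrm{TV}(F,F').$$
For (b), couple the values at a time $2^J\ge n$ maximally, and apply (a) with $r=2$ a total of $J$ times. $\square$

We use Theorem 1.1 of Bobkov and Götze (2024) in the following form. Let $\xi$ have mean 0, variance 1 and a density bounded by $M_0$. Then the density of the normalized sum of $k$ independent copies differs from the standard normal density by at most $CM_0^2E|\xi|^3/\sqrt k$. Integrating over $|x|\le k^{1/6}$ and using Chebyshev's inequality outside gives
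$$\mathrm{TV}\big(F^{*k},N(k\mu,k\sigma^2)\big)\le Ck^{-1/3},\qquad F\in\mathcal D_M.\tag{A.1}$$

**Part 1.** Let $\hat\mu$ minimize, over $\nu$, the $(n-\lfloor\varepsilon n\rfloor)$-th smallest of the values $|Y_i-\nu i|$. The minimum is at most $Z=\max_i|X_i-\mu i|$. Hence at least $(1-2\varepsilon)n$ uncorrupted indices satisfy $|X_i-\hat\mu i|\le Z$. The largest of them gives $|\hat\mu-\mu|\le2Z/\{(1-2\varepsilon)n\}$. Kolmogorov's inequality gives $Z=O_P(\sqrt n)$.

**Part 2, upper bound.** First let $F\in\mathcal D_M$. Put $r=\lfloor\log n\rfloor$ and $n'=\lfloor n/r\rfloor$, and write $x^{[j]}=(x_{j+ir})_{0\le i<n'}$ for $1\le j\le r$. Up to an additive constant, $X^{[j]}$ is a walk with step law $F^{*r}$. Lemma A.1(b) and (A.1) give
$$E\rho(X^{[j]},\sigma\sqrt r\,G_{n'})\le Cr^{-1/3}+P(S\notin G_{n'})=:\zeta_n\to0.$$
Call $\theta$ *compatible* if
$$\frac1r\sum_{j=1}^r\rho(Y^{[j]},e^\theta\sqrt r\,G_{n'})\le\frac{\varepsilon n}{rn'}+\sqrt{\zeta_n}.$$
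By Markov's inequality, $\log\sigma$ is compatible with high probability. Any two compatible values satisfy $\rho(e^\theta G_{n'},e^{\theta'}G_{n'})\le2\varepsilon+o(1)$. By (2.2), they differ by at most $(2+o(1))\Delta_n(\varepsilon)$. The midpoint of the smallest interval containing all compatible values therefore has the required error.

For $F\in\mathcal F_M$, add an independent walk $\sqrt v\,S$ to $Y$. The result is an $\varepsilon$-contamination of a walk whose step law lies in some $\mathcal D_{M'}$. Estimate $\sigma^2+v$ and subtract $v$. This multiplies the error in $\log\sigma$ by at most $1+vM^2+o(1)$. Now let $v\downarrow0$.

**Part 2, lower bound.** Fix $\eta\in(0,1)$ and a large integer $r$. Put $n'=\lfloor n/r\rfloor$ and $\delta=2(1-\eta)\Delta_{n'}(\varepsilon)$. Let $F$ and $F'$ be the laws of $\xi$ and $\mu+e^\delta(\xi-\mu)$.

At the multiples of $r$, use Lemma A.1(b) to couple each walk with the Gaussian walk having the same mean and variance. Couple the two Gaussian walks by Lemma 3.5. Glue these three couplings, and fill in the remaining times by Lemma A.1(a).

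Compared with Lemma 3.5, the expected proportion of agreeing steps lost is at most $Cr^{-1/3}+2r\,\mathrm{TV}(F,F')$. The second term tends to zero, because dilation is continuous in $L^1$. For large $r$, Markov's inequality shows that the loss is below half the margin in Lemma 3.5 with probability as close to one as we wish. The two-point argument of Section 3.2 gives $R_n(\varepsilon;\mathcal M)\ge\delta/2$ eventually.

**Part 3.** Let $F,F'\in\mathcal M$ have equal means and variances, and put $v=\mathrm{TV}(F,F')$. For every $n$, Lemma A.1(b) and (A.1) give a coupling with
$$E\rho(X,X')\le4\sum_{j\ge0}\min\{2^jv,\,C2^{-j/3}\}\le Cv^{1/4}.$$
If $Cv^{1/4}\le\varepsilon/2$, then $\rho(X,X')\le\varepsilon$ with probability at least $1/2$. Let the adversary replace $X$ by $X'$ on that event. Consistency under both $F$ and $F'$ forces $\varphi(F)=\varphi(F')$.

Thus $\varphi$ is locally constant among laws with given $(\mu,\sigma)$, which proves Part 3. In $\mathcal D_M$ such laws form a convex set. Together with Part 1 and the upper bound in Part 2, this gives the final assertion. $\square$

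### A.2 Proofs of Theorem 3.7 and Corollary 3.8

Put $N=\lfloor n^{1/3}\rfloor$. For $0\le k<\lfloor n/N\rfloor$, write $X^{(k)}=(X_{kN+i})_{1\le i\le N}$ and $v_k=X_{kN}$. Draw copies $S^{(k)}$ of $(S_1,\dots,S_N)$, independently of everything else. For $f\in\mathcal S$, let $\mathcal H_k(f)$ be the set of $x\in\mathbb R^N$ such that, for some $v\in\mathbb R$,
$$\max_i|x_i-v|\le n^{-1/4}\qquad\text{and}\qquad\sqrt n\,x+S^{(k)}\in\sqrt{1+f(v)^2}\;G_N.$$
Let $\hat\sigma$ be a measurable minimizer of the average over $k$ of $\rho(Y^{(k)},\mathcal H_k(f))$. The distance to an empty set is taken to be 1.

Call block $k$ *regular* if $|X(t)-v_k|\le n^{-1/4}$ throughout it and $X^{(k)}\in\mathcal H_k(\sigma)$ with $v=v_k$. On the block, the increments of $\sqrt nX$ and of $\sqrt n\,\sigma(v_k)W$ differ by a vector of expected squared norm $O(N^2/n)$, by Itô's isometry. After $S^{(k)}$ is added, the Gaussian shift bound gives a TV distance $O(N/\sqrt n)=o(1)$, jointly with $v_k$. Given $v_k$, the second sum is a Gaussian walk with variance $1+\sigma(v_k)^2$. Also, the oscillation of $X$ on the block is $O_P(n^{-1/3})$. Hence a proportion $1-o_P(1)$ of the blocks is regular.

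The minimized average is therefore at most $\varepsilon+o_P(1)$, and the average of $\rho(X^{(k)},\mathcal H_k(\hat\sigma))$ is at most $2\varepsilon+o_P(1)$. This distance exceeds $1-\eta/2$ on at most a proportion $2\varepsilon(1+\eta)+o_P(1)$ of the blocks.

On each remaining regular block, some $x\in\mathcal H_k(\hat\sigma)$ shares at least a proportion $\eta/2$ of its coordinates with $X^{(k)}$. The associated $v$ satisfies $|v-v_k|\le2n^{-1/4}$, and Lemma 3.4 gives
$$\big|\log\{1+\hat\sigma(v)^2\}-\log\{1+\sigma(v_k)^2\}\big|\le C/\log N.$$
The Lipschitz property and the bounds on $\mathcal S$ extend this estimate over the block. Since $2\varepsilon(1+\eta)<2\varepsilon+\eta$, the theorem follows.

For the corollary, $u^\top g$ has countably many zeros for each unit vector $u$, and the occupation measure of $X$ has no atoms. By compactness of the sphere,
$$\sup_{|u|=1}\mathrm{Leb}\{t:|u^\top g(X(t))|\le c\}\to0\quad\text{almost surely as }c\downarrow0.$$
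Take $\eta<1-2\varepsilon$. When this supremum is below $1-2\varepsilon-\eta$, the conclusion of the theorem forces $|\hat\vartheta-\vartheta|\le C/(c\log n)$. $\square$

## Appendix B. Proofs of the Lemmas

### B.1 Proof of Lemma 3.2

(a) Both metrics are invariant under common translations and dilations. Gluing couplings gives subadditivity. Adding a common independent bridge to both paths reduces their scale ratio to any smaller value above one, which gives monotonicity.

Both metrics are lower semicontinuous, since their sublevel sets are finite unions of linear subspaces. For such a metric, the optimal transport cost is attained and equals the supremum of differences of expectations of 1-Lipschitz functions (Villani, 2003, Theorems 1.3 and 1.14). The diameter is at most 1, so we may take $|\Phi|\le\frac12$. Mollifying $\Phi$ preserves the Lipschitz property, and changes the expectations arbitrarily little because both laws have densities.

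(b) Let $p_t$ be the density of $e^t\beta$, and put $V=e^{-2t}\sum_k(u_k-u_{k-1})^2$, which is $\chi^2_{b-1}$ under $p_t$. Then
$$\partial_t^2p_t=\{(V-b+1)^2-2V\}p_t,\qquad\|\partial_t^2p_t\|_1\le4b.$$
Hence $|\phi''|\le2b$. With $c_b=\sup_\Phi\phi'(0)$, Taylor's formula gives $|T_b(\delta)-c_b\delta|\le b\delta^2$. Finally, $T_b(\delta)\le jT_b(\delta/j)\to c_b\delta$ as $j\to\infty$.

(c) Every step has an interior end point. There the two laws are centred normal with scale ratio $e^\delta$, so the step disagrees with probability at least $T_2(\delta)$. The bound $T_2(\delta)\ge c\delta$ follows from $c_2>0$ and monotonicity. $\square$

### B.2 Smooth Test Functions

Put $\lambda_b(\delta)=\inf_{0<t\le\delta}T_b(t)/t$. By Lemma 3.2(c), $\lambda_b(\delta)\ge c$ for $\delta\le\frac12$.

**Lemma B.1.** *Let $0<\tau\le\frac14$ and $0\le s<1$. There is $\Psi_s:\mathbb R^{b+1}\to[-\frac12,\frac12]$, with $\Psi_s=\Psi_s\circ\pi$, such that:*

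(i) *$E\Psi_s(\beta)-E\Psi_s(s\beta)\ge(1-4\tau)\,\delta\lambda_b(\delta)$ whenever $0<\delta\le\frac12$ and $s\le e^{-\delta}$;*

(ii) *for all $u,v$, with $z=u-v$, and every $\Lambda\subset\{0,\dots,b\}$,*
$$\begin{aligned}|\Psi_s(u)-\Psi_s(v)|\le{}&\frac{\#\{1\le k\le b:\{k-1,k\}\cap\Lambda\ne\emptyset\}}b+\frac2{b\sqrt\tau}\sum_{0<k<b,\ k\notin\Lambda}|z_k|\\&+\sum_{k\in\{0,b\}}\min\Big\{1,\ \frac3{\sqrt\tau}\Big(\frac{|z_k|}{\sqrt b}\Big)^{1/2}\Big\}.\end{aligned}$$

*Proof.* Put $\delta'=\frac12\log\{(1+\tau)/(s^2+\tau)\}$. Choose $\Phi$ in Lemma 3.2(a) attaining at least $(1-\tau)T_b(\delta')$. With an independent bridge $\beta'$, define
$$\Psi_s(u)=E\,\Phi\Big(\frac{\pi u+\sqrt\tau\,\beta'}{\sqrt{s^2+\tau}}\Big).$$
The left side of (i) is $E\Phi(e^{\delta'}\beta)-E\Phi(\beta)$. As a function of $t=-\log s$, the quantity $\delta'$ has derivative $s^2/(s^2+\tau)$. This is positive, and at least $1-3\tau$ for $t\le\frac12$. Thus $\delta'\ge(1-3\tau)\delta$, and monotonicity of $T_b$ gives (i).

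For (ii), $\pi z$ is the sum of the interior coordinates of $z$ and two corrections from its end points. We add these pieces to $\pi v$ one at a time.

The function $\Psi_s$ is 1-Lipschitz for $\rho^*$, so the interior coordinates in $\Lambda$ cost at most the first term.

For any other interior $k$, condition on the remaining coordinates of $\beta'$. Then $\beta_k'$ is normal with variance $\frac12$, and $\Phi$ oscillates by at most $2/b$ in that coordinate. A shift by $z_k$ costs at most $2|z_k|/(b\sqrt\tau)$.

The correction from the right end is $-z_bg$, where $g_k=k/b$ for $k<b$ and $g_b=0$. Put $y=|z_b|/\sqrt b$. We may assume $0<y\le1$, since otherwise the bound is trivial. Let $j=\lceil by\rceil$, and let $\tilde g$ equal $g$ on $[0,b-j]$ and decrease linearly to zero on $[b-j,b]$. Then
$$\rho^*(g,\tilde g)\le2(j-1)/b\le2y,\qquad\sum_k(\tilde g_k-\tilde g_{k-1})^2\le2/j.$$
Shifting $\sqrt\tau\beta'$ by $z_b\tilde g$ changes its law by at most $|z_b|/\sqrt{j\tau}\le\sqrt{y/\tau}$ in TV. The total cost is at most $3\sqrt{y/\tau}$, and never more than 1. The left end is symmetric. $\square$

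### B.3 The Basic Inequality

Put $\ell=\log n$ and $\tau=1/\ell$, and let $2\le b\le n$. For $x\in\mathbb R^n$, define the window
$$x[t,r]=r^{-1/2}(x_t,x_{t+r},\dots,x_{t+br}).$$
Let $G_{n,b}$ be the set of $x$ satisfying the following two conditions.

**(G1)** For some $\nu$, $|x_i-x_j-\nu(i-j)|\le\ell\sqrt{|i-j|}$ for all $i,j$.

**(G2)** For every $s\in[0,1)\cap n^{-2}\mathbb Z$, each $\psi\in\{\Psi_s,\Psi_s(s\,\cdot)\}$, every integer $r\ge1$ and every integer interval $I\subset[1,n-rb]$,
$$\Big|\sum_{t\in I}\{\psi(x[t,r])-E\psi(\beta)\}\Big|\le\ell\sqrt{|I|\,rb}.$$

This set is closed and invariant under adding affine sequences.

For $x=S$, the summands in (G2) are independent within each residue class of $t$ modulo $rb$. By Hoeffding's inequality, a class with $m$ terms contributes more than $\ell\sqrt m$ in absolute value with probability at most $2e^{-2\ell^2}$. The Cauchy–Schwarz inequality combines the classes. Gaussian tails handle (G1) with $\nu=0$. There are only polynomially many conditions, so for large $n$,
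$$P(S\notin G_{n,b})\le e^{-\ell^2/3}.\tag{B.1}$$

**Lemma B.2.** *There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$, $0<\delta\le\frac12$, $0<s\le e^{-\delta}$ and $x,x'\in G_{n,b}$. Put $z=x-sx'$ and*
$$h=\delta\lambda_b(\delta)\,\frac{\log(n\delta^2/b)-C\log\ell}{\log b+C\log\ell}.$$

(a) *The proportion of indices with $z_i=0$ is at most $\max\{e^{-h},1/\ell\}$.*

(b) *The proportion with $|z_i|\le3\ell$ is at most $\max\{e^{-h+C/\ell},1/\ell\}$.*

*Proof.* Let $A$ be the set of indices in question, and write $|A|=qn$ and $H=\log(1/q)$. We may assume $q>1/\ell$ and $h>0$. Put $w=1-q$ in case (a) and $w=1$ in case (b). In both cases $z$ has at most $wn$ nonzero coordinates.

Let $d(i)$ be the distance from $i$ to $A$, and write
$$a(u)=\#\{i:d(i)\le u\},\qquad a(u,v]=a(v)-a(u).$$

*Step 1: the paths are close near $A$.* By (G1), $|z_i-z_j-\nu(i-j)|\le2\ell\sqrt{|i-j|}$ for some $\nu$. The two extreme points of $A$ give $|\nu|\le C\ell^{3/2}/\sqrt n$. Comparing $i$ with its nearest point of $A$, we obtain
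$$|z_i|\le\ell^2\sqrt{\max\{d(i),1\}}.\tag{B.2}$$

*Step 2: windows near $A$ detect the change of scale.* Put $L=\ell^{20}$, and fix a power of two $r$ with
$$L\le r\le n\delta^2/(b\ell^6).\tag{B.3}$$
Put $Q=Lrb$ and $U=\{1\le t\le n-rb:d(t)\le Q\}$. The complement of $U$ in $[1,n-rb]$ consists of at most $(1-q)n/Q$ intervals, because each lies in its own run of $A^c$ of length greater than $Q$. Their total length is at most $(1-q)n$. Apply (G2) to $[1,n-rb]$ and to these intervals. By the Cauchy–Schwarz inequality, each centred sum over $U$ is bounded in absolute value by
$$\ell\sqrt{nrb}+\ell(1-q)n/\sqrt L.$$

Round $s$ down to $s_0\in n^{-2}\mathbb Z$. Put $\Psi=\Psi_{s_0}$ and $D=E\Psi(\beta)-E\Psi(s_0\beta)$, so that
$$(1-4/\ell)\,\delta\lambda_b(\delta)\le D\le1.$$
By (G1), $\|\pi x'[t,r]\|_\infty\le2\ell\sqrt b$. Lemma B.1(ii) then shows that replacing $s_0$ by $s$ changes $\Psi(s_0x'[t,r])$ by at most $1/n$. Consequently,
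$$D|U|\le\sum_{t\in U}\big|\Psi(x[t,r])-\Psi(sx'[t,r])\big|+C\ell\sqrt{nrb}+2wn\ell^{-9}.\tag{B.4}$$

*Step 3: only one band of distances contributes.* Every index in these windows has $d\le2Q$. Apply Lemma B.1(ii) with $\Lambda=\{k:d(t+kr)>r/L\}$, and sum its three terms over $t\in U$. For fixed $k$, the map $t\mapsto t+kr$ is injective.

- A step that meets $\Lambda$ either has its right end in $\Lambda$, or has its left end at a distance in $(r/L,2r]$ from $A$. The first terms sum to at most $a(r/L,2Q]+a(r/L,2r]$.
- Outside $\Lambda$, (B.2) gives $|z_{t+kr}|/\sqrt r\le\ell^{-8}$. The second terms sum to at most $2wn\ell^{-7}$.
- An end point with $d\le rb/L$ contributes at most $3\ell^{-3}$, and contributes nothing if $z$ vanishes there. The third terms sum to at most $2a(rb/L,2Q]+6wn\ell^{-3}$.

Also, $|U|\ge a(2Q)-a(Q,2Q]-rb$. Since $D\le1$, (B.4) yields
$$Da(2Q)\le a(r/L,2Q]+a(r/L,2r]+3a(rb/L,2Q]+Cwn\ell^{-3}+C\ell\sqrt{nrb}.$$
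Divide by $a(2Q)\ge n/\ell$, and use $1-y\le\log(1/y)$ and (B.3):
$$D\le\log\frac{a(2Lrb)}{a(r/L)}+\log\frac{a(2r)}{a(r/L)}+3\log\frac{a(2Lrb)}{a(rb/L)}+\frac{Cw}{\ell^2}+\frac{C\delta}\ell.\tag{B.5}$$

*Step 4: sum over scales.* The function $\log a$ is nondecreasing, with total increase at most $H$. Hence, for $0<u<v$,
$$\sum_j\log\frac{a(v2^j)}{a(u2^j)}\le\lceil\log_2(v/u)\rceil\,H.$$
The number $J$ of powers of two satisfying (B.3) obeys $\log_2(n\delta^2/b)-C\log\ell\le J\le2\ell$. Summing (B.5) over them gives
$$J\,(1-C/\ell)\,\delta\lambda_b(\delta)\le(\log_2b+C\log\ell)\,H+Cw/\ell.$$
In case (a) we have $w\le H$, so $H\ge h$ once the constant in $h$ is large enough. In case (b) we obtain $H\ge h-C/\ell$. $\square$

### B.4 Proof of Lemma 3.3

Apply Lemma B.2(a), with $n=N+1$, to any coupling of two $N$-step bridges with scale ratio $e^\delta$. By (B.1) and the affine invariance of $G_{n,b}$,
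$$\bar T_N(\delta)\ge(1-2/N)\min\{1-e^{-h},\tfrac12\}.\tag{B.6}$$
We use this inequality twice. For large $N$, put
$$m=\lfloor\log N\rfloor,\quad m'=\lfloor e^{(\log m)^2}\rfloor,\quad\eta_m=\frac{\log\log m}{\log m},\quad k_m=\min\Big\{1,\frac{c_m}{\log m}\Big\}.$$
Lemma 3.2 and $c_m\ge c_2>1/3$ give $\lambda_m(m^{-2})\ge(1-3/m)k_m\log m$.

Let $\delta\in(m^{-2}/2,m^{-2}]$. First apply (B.6) to $m'$ steps with $b=m$. The fraction in $h$ is at least $(1-C\eta_m)\log m'/\log m$. Since $k_m\delta\log m'\le2/m$, we obtain
$$T_{m'}(\delta)\ge\bar T_{m'}(\delta)\ge(1-C\eta_m)\,k_m\,\delta\log m'.$$
Every smaller $\delta$ has an integer multiple in this interval. Subadditivity therefore extends the bound to all $\delta\le m^{-2}$, so that $\lambda_{m'}(m^{-2})\ge(1-C\eta_m)k_m\log m'$.

Next apply (B.6) to $N$ steps with $b=m'$. The fraction is at least $(1-C\eta_m)\log N/\log m'$, and $k_m\delta\log N\le2/m$. The same reasoning gives
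$$\bar T_N(\delta)\ge(1-C\eta_m)\,k_m\,\delta\log N,\qquad0<\delta\le m^{-2}.\tag{B.7}$$
Since $k_m\ge\kappa$, this proves the second assertion.

Letting $\delta\downarrow0$ in (B.7) gives $k_N\ge(1-C\eta_m)k_m$. Choose $N_0$ so that this holds, with $C\eta_m\le\frac12$, for all $N\ge N_0$. Iterate $N\mapsto\lfloor\log N\rfloor$ until the value falls below $N_0$. Read backwards, the iterates grow like a tower of exponentials, so the sum of the errors $\eta_m$ is bounded independently of $N$. Thus $k_N\ge c\min_{2\le m<N_0}k_m>0$, and $\kappa>0$. $\square$

### B.5 Construction of $G_n$ and Proof of Lemma 3.4

Let $b_n=\lfloor\exp(\ell^{1/4})\rfloor$ and $G_n'=G_{n,b_n}$. For this choice of $b$, Lemma 3.3 shows that in Lemma B.2,
$$h\ge(\kappa-o(1))\,\delta\log(n\delta^2),\qquad\text{uniformly for }n^{-2/5}\le\delta\le\ell^{-1/2}.\tag{B.8}$$
To control agreement sets of density below $1/\ell$, we add conditions on nested blocks.

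*Construction.* Let $N_1$ be a large constant. For $N_1\le N\le n^{1/4}$, put
$$\ell_N=\log N,\qquad K=\lfloor(1-3/\ell_N)\,\ell/\ell_N\rfloor.$$
Then $K\ell_N\ge\ell/2$. Cut $\{1,\dots,n\}$ into blocks of length $N^K$, discard the remainder, and subdivide repeatedly into $N$ equal parts. For a retained index $i$, let $t_k(i)$ be the first element of its block of length $N^k$. For $0\le k<K$, put
$$x^{k,i}=N^{-k/2}\big(x_{t_{k+1}(i)+jN^k}\big)_{0\le j<N}.$$
Let $G_n$ consist of those $x\in G_n'$ for which some $\nu$ satisfies both (G1) and the following condition.

**(G3)** For all such $N$ and $i$, each of the statements
$$x^{k,i}\in G_N',\qquad\big|x_i-x_{t_k(i)}-\nu(i-t_k(i))\big|\le\ell_NN^{k/2}$$
fails for at most $80K/\ell_N$ values of $k$.

The set $G_n$ is closed and invariant under adding affine sequences.

*Probability.* Take $x=S$ and $\nu=0$, and fix $N$ and $i$. Modulo affine sequences, the vectors $S^{k,i}$ are standard Gaussian walks. They are independent across $k$, because the bridge between two consecutive grid points is independent of the values on the grid. By (B.1), the first count exceeds its limit with probability at most $2^Ke^{-80K\ell_N/3}\le n^{-4}$.

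The variables $V_k=N^{-k/2}(S_i-S_{t_k(i)})$ are Gaussian, with covariances in $[0,N^{-|k-k'|/2}]$. Their covariance matrix has norm at most 2, so $E\exp(\sum_kV_k^2/8)\le2^{K/2}$. The second count exceeds its limit with probability at most $2^{K/2}e^{-10K\ell_N}\le n^{-4}$. A union bound over $N$ and $i$ gives $P(S\in G_n)\to1$.

*Separation.* Write $\delta=\delta_n$. By scaling, it suffices to bound the zero set $A$ of $z=x-sx'$, where $x,x'\in G_n$ and $s\le e^{-\delta}$. If $\delta\ell\le\log\ell$, the result follows from Lemma B.2(a), (B.8) and $\kappa<1$.

Suppose now that $\delta\ell>\log\ell$. Take $N=\lfloor e^{1/\delta}\rfloor$, so that $N\to\infty$ and $K\sim\delta\ell\to\infty$. Since $\kappa<1$, we may assume $|A|\ge n^{1-\delta}$. As $N^K\le n^{1-3\delta}$, at least half of $A$ is retained.

Let $\nu_z=\nu_x-s\nu_{x'}$. Condition (G1) at the extreme points of $A$ gives $|\nu_z|\le3\ell n^{-(1-\delta)/2}$. Hence $|\nu_z|N^{k/2}\le3\ell n^{-\delta}\le\ell_N$ for every $k<K$.

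Call level $k$ *close* for $i$ if $x^{k,i}$ and $x'^{k,i}$ both belong to $G_N'$ and
$$|z_{t_k(i)}|\le3\ell_NN^{k/2}.$$
By (G3), every retained $i\in A$ has at least $(1-\eta)K$ close levels, where $\eta=320/\ell_N\to0$.

Now choose a retained index $i$ uniformly, and reveal $t_K(i),t_{K-1}(i),\dots$ in turn. Apply Lemma B.2(b) and (B.8) with $N$ in place of $n$. Since $\delta\ell_N\to1$, the conditional probability that level $k$ is close, given $t_{k+1}(i)$, is at most $e^{-\kappa+o(1)}$. A union bound over the possible sets of close levels gives
$$\frac{|A|}{2n}\le\binom K{\lfloor\eta K\rfloor}e^{-(\kappa-o(1))(1-\eta)K}=e^{-(\kappa-o(1))\delta\ell}.$$
Since $\delta\ell\to\infty$ and $\ell\ge\log(n\delta^2)$, the lemma follows. $\square$

### B.6 Proof of Lemma 3.5

Fix $b$ with $c_b\le(1+\eta)\kappa\log b$. Admissibility gives $\delta/\varepsilon\to0$ and $n\varepsilon\delta\to\infty$. Let $N=b^K$ be the largest power of $b$ not exceeding $n\varepsilon\delta$, and put $m=\lfloor n/N\rfloor$. Then $m\asymp1/(\varepsilon\delta)$, so $m\delta^2\to0$ and $m\varepsilon^2\to\infty$. Also $N\le n\varepsilon^2$ eventually.

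The laws of the two walks at the times $N,2N,\dots,(m+1)N$ are at TV distance $O(\delta\sqrt m)=o(1)$. Couple these values maximally. The bridges between these times are independent of them and of each other.

A bridge with $b^k$ steps is the linear interpolation of a rescaled $b$-step bridge, plus $b$ independent bridges with $b^{k-1}$ steps. Apply this decomposition recursively. Couple each corresponding pair of $b$-step bridges optimally for $T=T_b(\delta)$, independently of all other pairs.

Declare each of the first $m$ blocks alive. Declare a subinterval alive if its parent is alive and the parent's two $b$-step bridges agree on the corresponding step. When the initial maximal coupling succeeds, the walks agree at both ends of every living interval.

Within a block, the living intervals form a Galton–Watson process. Its offspring mean is $\bar m=b(1-T)$, and its offspring variance is at most $b^2T$. The size of generation $K$, divided by its mean, has variance at most $b^2T/\{\bar m(\bar m-1)\}$, which is below 1 for large $n$. The total number of living unit steps is therefore
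$$mN(1-T)^K\{1+O_P(m^{-1/2})\}=n(1-T)^K\{1+o_P(\varepsilon)\}.$$
Finally, $T\le c_b\delta\to0$ and $K\le\log(n\varepsilon^2)/\log b$. For large $n$, it follows that
$$(1-T)^K\ge(1-2\varepsilon)^{(1+o(1))(1-\eta^2)}\ge(1-2\varepsilon)^{1-\eta^2/2}\ge(1-2\varepsilon)(1+\eta^2\varepsilon).$$
This proves the lemma. $\square$
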